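\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\res}{\operatorname{res}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{Heavy-Tailed Discounting in Online Learning:\\ Towards Equilibrium Beyond Monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learners whose environment keeps changing because it consists of other learners. Gradient methods reach a Nash equilibrium in monotone games and some relaxations of them, but they can cycle forever in games as small as three-player matching pennies. We repair this by changing how the learner forgets. Weight decay, which discounts the past exponentially, is replaced by a regularizer that ties each decision to all earlier ones with heavy-tailed weights. One such rule, free of parameters, has sublinear regret against any adversary, and its last iterate approaches the set of Nash equilibria in every smooth $P_0$ game on a compact domain. These are exactly the games whose regularized subgames all have a unique equilibrium.

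We also obtain dimension-free rates. If regularized equilibria are $K$-Lipschitz in the center of the regularizer, then power-law weights reduce the equilibrium residual as $t^{-\Omega(1/K)}$. No deterministic first-order method, even a centralized one, can guarantee better than $t^{-O(1/K)}$. In particular, we get a polynomial last-iterate rate in all $P_*(\kappa)$ games, a class previously associated with interior point methods.
\end{abstract}

\section{Introduction}

A learner in a changing environment has to discard old data, and it needs something to rely on once that data is gone. Zhang, Bombara and Yang \cite{zby} develop this idea for online convex optimization. Their learner discounts past gradients, while a regularizer keeps it attached to an \emph{inductive bias}, a decision believed to be reasonable in advance. The simplest instance is gradient descent with weight decay. They leave the choice of discount factors open, and they point out that their convex model does not explain why regularization stabilizes learning.

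Stability becomes a real issue, even with convex losses, as soon as learners interact. Consider three agents on a circle, each trying to do the opposite of the next one. This is Jordan's game \cite{jordan}, and it has a unique equilibrium. If the agents forget quickly, the inductive bias holds them away from that equilibrium. If they forget slowly, they spiral away from it. No discount factor avoids both failures (Proposition~\ref{prop:fail}).

Yet regularization itself behaves well in this game. Each strength and center of the regularizer determines a single equilibrium, which moves in a controlled way with the center. The gap between such static conditions and dynamic stability is an old one, going back to Samuelson's objection to the stability conditions of Hicks \cite{samuelson}. We show that the shape of the forgetting curve can close it:
\begin{quote}
If regularized equilibria depend stably on the inductive bias, then learners who spread their memory thinly over all time scales converge to equilibrium.
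\end{quote}

\subsection{Contribution}

We analyze one update rule (Algorithm~\ref{alg}). It takes a projected gradient step from a weighted average of the learner's own past decisions. Each player sees only its own gradient.
\begin{itemize}
\item First (Section~\ref{sec:main}), we consider \emph{$K$-stable} games, whose regularized equilibria are $K$-Lipschitz in the center of the regularizer, in any norm. With power-law weights,
\begin{itemize}
\item the last iterate has residual at most $200K^2LR\,t^{-1/(40K)}$, where $L$ is the smoothness constant and $R$ is the distance from the inductive bias to an equilibrium;
\item the exponent is optimal up to an absolute constant among deterministic first-order methods; and
\item drifting games are tracked on all time scales at once, with no discount factor to select.
\end{itemize}
The bound depends on neither the dimension nor the number of players. The class contains monotone games, the known tractable range of cohypomonotone games, and all $P_*(\kappa)$ games. For general $\kappa$, we know of no earlier first-order method with a dimension-free rate on the last class.

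\item Next (Section~\ref{sec:p0}), we consider $P_0$ games, where $K$ may be infinite. A single no-regret rule converges in all of them, from every initialization. If the equilibrium is regular, as in Jordan's game, a power law converges at a polynomial rate. The $P_0$ condition is also necessary for the limit to be independent of the inductive bias in every regularized subgame.
\end{itemize}
This generality has a price. On monotone games our rate is much slower than that of specialized methods, and our regret is sublinear but not $O(\sqrt T)$.

\subsection{Related work}

\paragraph{Discounting} Our starting point is the correspondence between discounting and regularization in \cite{zby}. Unknown discount factors have since been handled by aggregating several learners \cite{yyz}. In two-player zero-sum games, forgetting has been linked to fast last-iterate convergence \cite{forget} and to equilibrium tracking \cite{lymz}.

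\paragraph{Last-iterate convergence} In smooth monotone games, optimistic gradient descent has residual $O(t^{-1/2})$ \cite{coz}, and anchoring improves this to $O(1/t)$ \cite{cz}. The main relaxations with dimension-free rates are the weak Minty and cohypomonotone conditions \cite{ddj,pethick}. They tolerate a violation of monotonicity of size $\sigma$, and the widest range we know is $\sigma L<1$ \cite{akw}. These conditions compare the violation with a single scale $L$. They fail as soon as a weak cycle coexists with a strong interaction, which our condition allows. Weak Minty games need not be $K$-stable, so neither class contains the other.

\paragraph{Cycling} Hart and Mas-Colell \cite{hmc} use Jordan's game to rule out convergent uncoupled dynamics whose state is the current action profile. Memory escapes their theorem. Higher-order dynamics can stabilize mixed equilibria locally \cite{sa,ts}, and randomized search converges in generic finite games, in exponential time \cite{gl}. Closest to our approach is the idea of ranking the players and running them on separated time scales \cite{mcfadden,lc}. That requires an agreed ranking and one scale per player. Here all players run the same rule, and the many scales sit inside each player's memory.

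\paragraph{$P_0$ problems} The $P_0$ condition \cite{mr,fp} is the standard extension of monotonicity in complementarity theory. Regularization methods for it \cite{fk} solve a sequence of regularized problems with a separate solver. For linear problems, $P_*(\kappa)$ is the subclass on which interior point methods are polynomial in $\kappa$ and the input size \cite{kmny}.

\paragraph{Fractional dynamics} With power-law weights, our update discretizes a time-fractional flow. For linear systems, lowering the order of the derivative is known to enlarge the stability region \cite{matignon}, and this motivates our approach. The classical nonlinear theory \cite{cn} assumes accretive operators, which is the case $K=1$.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\Pi_\X$ for the Euclidean projection. Superscripts index players and subscripts index rounds. The symbol $\norm{\cdot}$ denotes a fixed, arbitrary norm on action profiles, such as $|x|$ or $\norm{x}_\infty=\max_i|x^i|$. The normal cone of $\X$ at $x$ is $N(x)$. Logarithms are natural, and $p_+=\max(p,0)$.

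\section{Heavy-tailed discounting}\label{sec:main}

\paragraph{Setting} There are $n$ players. Player $i$ has a nonempty closed convex action set $\X^i$, and $\X=\prod_i\X^i\subset\R^d$. Its loss $l^i(x)$ is convex and differentiable in $x^i$. Let $F^i=\nabla_{x^i}l^i$, and assume that $F=(F^1,\ldots,F^n)$ is $L$-Lipschitz on $\X$ in the norm $\norm{\cdot}$, with $L>0$. In round $t=0,1,\ldots$,
\begin{enumerate}
\item each player $i$ chooses $x^i_t\in\X^i$;
\item each player $i$ observes $g^i_t=F^i(x_t)$, and nothing else.
\end{enumerate}
Put $A(x)=F(x)+N(x)$. A profile $x$ is a Nash equilibrium exactly when $0\in A(x)$. We measure progress by the \emph{residual}
\[
\res(x)=\min_{w\in A(x)}\norm{w}.
\]
For the two norms named above, player $i$ can gain at most $\res(x)\cdot\mathrm{diam}(\X^i)$ by deviating. Our residual bounds hold for any Lipschitz field $F$, whether or not it comes from a game.

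\paragraph{Inductive bias} Add the regularizer $\frac c2|x^i-z^i|^2$ to each loss, with strength $c>0$ and center $z\in\R^d$. Then $x$ is an equilibrium of the new game exactly when $z=x+w/c$ for some $w\in A(x)$. The following condition therefore says that this equilibrium is Lipschitz in $z$.

\begin{definition}
A number $K\geq1$ is a \emph{sensitivity bound at strength $c$} if
\begin{equation}\label{eq:stable}
\norm{x-y}\leq K\norm{x-y+\frac{w-w'}{c}}\qquad\text{for all }x,y\in\X,\ w\in A(x),\ w'\in A(y).
\end{equation}
The game is \emph{$K$-stable} if the same $K$ works for every $c>0$.
\end{definition}

\subsection{Preliminary}

We first relate this condition to familiar ones. For $x,y\in\X$, let
\[
p_i=\inner{x^i-y^i}{F^i(x)-F^i(y)}.
\]
The game is \emph{monotone} if $\sum_ip_i\geq0$ for all pairs. It is \emph{$P_*(\kappa)$}, for $\kappa\geq0$, if $\sum_ip_i+4\kappa\sum_i(p_i)_+\geq0$ for all pairs. The latter includes \emph{uniform $P$} games, defined by $\max_ip_i\geq\mu|x-y|^2$ with $\mu>0$: take $\kappa=L/(4\mu)$, with $L$ Euclidean.

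\begin{proposition}\label{prop:examples}
In the Euclidean norm, the following hold.
\begin{enumerate}
\item[(a)] A $P_*(\kappa)$ game is $\sqrt{1+2\kappa}$-stable. In particular, a monotone game is $1$-stable.
\item[(b)] Suppose $A$ is cohypomonotone, meaning $\inner{x-y}{w-w'}\geq-\sigma|w-w'|^2$ for all $w\in A(x)$ and $w'\in A(y)$, with $0\leq\sigma L<1$. Then the game is $\frac{2}{1-\sigma L}$-stable.
\end{enumerate}
\end{proposition}

\paragraph{Exponential forgetting} Jordan's game has losses $l^i(x)=x^i(x^{i+1}-u^{i+1})$, with $i$ taken modulo $3$. For now let $\X=\R^3$. Then $F(x)=P(x-u)$ for a cyclic permutation matrix $P$, and the equilibrium is $u$. Since $P$ is normal and its eigenvalues are the cube roots of unity, the game is $(2/\sqrt3)$-stable.

\begin{proposition}\label{prop:fail}
Consider Jordan's game with the Euclidean norm and $x_0=0$.
\begin{enumerate}
\item[(a)] Let $u$ be a unit vector orthogonal to $(1,1,1)$. For every $\lambda\in[0,1]$ and $\eta>0$, the discounted rule $x_{t+1}=\lambda x_t-\eta g_t$ has $\limsup_t\res(x_t)\geq1/\sqrt3$.
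\item[(b)] Let $u=(1,0,0)$ and $x_t=-\sum_{k=1}^t\theta_kg_{t-k}$, where $\sum_{k\geq1}\theta_kz^k$ is a rational function. If the losses are scaled by a small enough $\varepsilon>0$, then $x_t$ does not converge to $u$.
\end{enumerate}
\end{proposition}

Part (b) covers constant-step momentum and optimism, and any fixed combination of finitely many discount factors. The example also separates $K$-stability from the earlier relaxations. Two independent copies of Jordan's game, one scaled by $\varepsilon\leq1$, still have $K=2/\sqrt3$ and $L=1$. Their weak Minty and cohypomonotonicity constants are $\sigma=1/(2\varepsilon)$.

\subsection{Regularizing towards the past}

We describe forgetting by a function $b$, where $b(r)$ is the total weight given to decisions that are at least $r$ rounds old.

\begin{definition}\label{def:curve}
A \emph{forgetting curve} is a $C^1$ function $b:[1,\infty)\to(0,\infty)$ tending to zero, such that $h(r)=-rb'(r)$ is positive and nonincreasing, and $r^{1/4}h(r)$ is nondecreasing. Its \emph{slope} is $\alpha(r)=h(r)/b(r)$, and its \emph{weights} are $a_k=b(k)-b(k+1)$. A \emph{schedule} is a positive nondecreasing sequence $(\rho_t)_{t\geq1}$ such that $\rho_tb(t)$ is nonincreasing.
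\end{definition}

The main example is $b(r)=r^{-\alpha}$ with $0<\alpha\leq1/4$, whose slope is the constant $\alpha$. Both $\rho_t=\rho$ and $\rho_t=\rho/\sqrt{b(t)}$ are schedules.

\begin{algo}[run by each player; the player index is omitted]\label{alg}
The inputs are an inductive bias $x^*\in\X$, a forgetting curve and a schedule. Set $x_t=x^*$ for all $t\leq0$. For $t\geq1$, play
\begin{align*}
x_t&=\mathop{\mathrm{argmin}}_{x\in\X}\Big\{\inner{g_{t-1}}{x}+\frac{\rho_t}{2}\sum_{k\geq1}a_k|x-x_{t-k}|^2\Big\}\\
&=\Pi_\X\Big[\frac1{b(1)}\Big(b(t)x^*+\sum_{k=1}^{t-1}a_kx_{t-k}-\frac{g_{t-1}}{\rho_t}\Big)\Big].
\end{align*}
\end{algo}

Gradient descent with weight decay has the same form, with all the weight on two points: the previous decision and $x^*$. Algorithm~\ref{alg} also uses every age in between. Against an adversary, it has a discounted regret bound for all discount sequences at once.

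\begin{proposition}\label{prop:regret}
Suppose one player, whose action set has Euclidean diameter at most $D$, runs Algorithm~\ref{alg} on arbitrary convex losses $l_t$, with $g_t\in\partial l_t(x_t)$. For any $\lambda_j\in[0,1]$, put $\pi_t=\prod_{j=t}^{T-2}\lambda_j$. Then for every action $u$,
\[
\sum_{t=0}^{T-1}\pi_t[l_t(x_t)-l_t(u)]\leq\frac12\sum_{t=0}^{T-1}\pi_t\Big(\frac{|g_t|^2}{a_1\rho_{t+1}}+D^2\rho_{t+1}b(T-t)\Big).
\]
With bounded gradients and $\rho_t=\rho/\sqrt{b(t)}$, the undiscounted regret is $O(T\sqrt{b(T)})=o(T)$.
\end{proposition}

\subsection{Comparing two rounds}

From now on, all players run Algorithm~\ref{alg} with the same curve and schedule. For $t\geq1$, define
\begin{equation}\label{eq:vw}
v_t=\sum_{k\geq1}a_k(x_t-x_{t-k}),\qquad w_t=-\rho_tv_t+F(x_t)-F(x_{t-1}).
\end{equation}
The optimality condition for $x_t$ says that $w_t\in A(x_t)$. We control $w_t$ through a H\"older constant of the trajectory,
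\begin{equation}\label{eq:M}
M_t=\max_{1\leq s\leq t}\ \sup_{k\geq1}\ \frac{\norm{x_s-x_{s-k}}}{\sqrt{\min(k/s,1)}}.
\end{equation}
It is finite and nondecreasing in $t$. The next lemma is the center of the analysis, and it uses nothing about the game except smoothness.

\begin{lemma}\label{lem:key}
If $\rho_th(1)\geq L$, then
\begin{align}
\norm{w_t}&\leq(1+5\alpha(t))\,\rho_tb(t)\,M_t,\label{eq:key1}\\
\norm{x_t-x_{t-r}+\frac{w_t-w_{t-r}}{\rho_tb(r)}}&\leq20\,\alpha(r)\sqrt{r/t}\;M_t\qquad\text{for all integers }1\leq r\leq t/2,\label{eq:key2}\\
\norm{x_t-x^*+\frac{w_t}{\rho_tb(t)}}&\leq5\,\alpha(t)\,M_t.\label{eq:key3}
\end{align}
\end{lemma}

Here is the meaning of Eq.(\ref{eq:key2}). Two rounds at distance $r$ weight the older history almost identically. That history acts on both as a regularizer of strength $c=\rho_tb(r)$, and the two profiles are exact regularized equilibria for two nearly equal centers. The difference between the centers is proportional to the slope, because each range of comparable ages carries only that fraction of the weight.

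Eq.(\ref{eq:stable}) then bounds $\norm{x_t-x_{t-r}}$ by $20K\alpha(r)\sqrt{r/t}\,M_t$. For a flat curve, this is better than the definition of $M_t$ gives, so $M_t$ cannot grow. Each lag uses a different strength $c$, which is why the memory must cover all time scales.

\subsection{Main result}

\begin{theorem}\label{thm:rate}
Let the game be $K$-stable, let $x^\circ$ be a Nash equilibrium, and put $R=\norm{x^*-x^\circ}$. Use $b(r)=r^{-\alpha}$ with $0<\alpha\leq1/(40K)$, and any schedule with $\rho_1\geq L/\alpha$. Then for all $t\geq1$,
\[
\norm{x_t-x^\circ}\leq2KR,\qquad\res(x_t)\leq5KR\,\rho_t\,t^{-\alpha}.
\]
In particular, $\alpha=1/(40K)$ and $\rho_t=40KL$ give $\res(x_t)\leq200K^2LR\,t^{-1/(40K)}$.
\end{theorem}

We note three consequences.
\begin{itemize}
\item The domain may be unbounded. The iterates stay bounded regardless, and both bounds improve with the quality of the inductive bias.
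\item On bounded domains, the schedule $\rho_t=(L/\alpha)t^{\alpha/2}$ gives residual $O(t^{-\alpha/2})$ in self-play and regret $O(T^{1-\alpha/2})$ against an adversary.
\item In $P_*(\kappa)$ games the exponent is $1/(40\sqrt{1+2\kappa})$. Uniform $P$ games also satisfy $\mu|x-x^\circ|\leq\res(x)$. There, restarting from the last iterate every $\lceil(400K^2L/\mu)^{40K}\rceil$ rounds halves $R$ each time, so convergence is linear.
\end{itemize}

The exponent has to decay like $1/K$, for any algorithm.

\begin{theorem}\label{thm:lower}
Let $K\geq1$, $T\geq1$ and $\beta=\frac2\pi\arcsin\frac1K\leq\frac1K$. There is a dimension $d$ with the following property. For every deterministic method that evaluates a field on $\R^d$ at $T$ points and outputs $y$, there is an affine field $F$ with
\[
|F(y)|\geq\frac{1}{28}\,T^{-\beta}.
\]
This field is $1$-Lipschitz and $K$-stable in the Euclidean norm, and has a zero in the unit ball. The same residual bound holds for two-player games that are $2$-Lipschitz and $(2K+1)$-stable in $\norm{\cdot}_\infty$, with an equilibrium in the unit ball.
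\end{theorem}

Thus, as $\varepsilon\to0$, the dimension-free deterministic complexity of reaching residual $\varepsilon$ is $(LR/\varepsilon)^{\Theta(K)}$.

\paragraph{Drifting games} Now let the game change, so that $g_t=F_t(x_t)$, and let $\res_t$ be the residual for $F_t$. A discount factor commits the learner to one look-back window. A power law does not.

\begin{theorem}\label{thm:track}
Let $\X$ have diameter at most $D$ in $\norm{\cdot}$. Use $b(r)=r^{-\alpha}$ with $0<\alpha\leq1/(40K)$, and a constant schedule $\rho\geq L/\alpha$. Fix any integers $1\leq H\leq t$. Suppose $F_{t-H},\ldots,F_t$ are $L$-Lipschitz and $K$-stable, and consecutive ones differ by at most $\delta$ uniformly on $\X$. Then, whatever the earlier gradients were,
\[
\res_t(x_t)\leq2\rho DH^{-\alpha}+4K\delta H.
\]
\end{theorem}

The learners know neither $H$ nor $\delta$. They recover at rate $H^{-\alpha}$ in the $H$ rounds after an abrupt change. Under a small steady drift, their residual is eventually $O(\delta^{\alpha/(1+\alpha)})$.

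\section{Learning in $P_0$ games}\label{sec:p0}

We now drop the requirement that one sensitivity bound works at every strength. In this section $\X$ is compact and the norm is $\norm{\cdot}_\infty$.

\subsection{Preliminary}

A game is \emph{$P_0$} if for all $x\neq y$ in $\X$, some player $i$ has $x^i\neq y^i$ and $p_i\geq0$. Monotonicity constrains the sum of the $p_i$, whereas this condition constrains only the sign of one of them. It is unaffected by the units in which each player measures its loss.

\begin{example}\label{ex:network}
Let the actions be scalars, and let each $F^i$ be monotone in each $x^j$, in a fixed direction. Draw an edge from $j$ to $i\neq j$ if $F^i$ depends on $x^j$. Call the edge \emph{mismatching} if $F^i$ is nondecreasing in $x^j$. If every simple directed cycle has an odd number of mismatching edges, the game is $P_0$, however strong the interactions are. This includes Jordan's game on $[-1,1]^3$, which is three-player matching pennies in mixed strategies.
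\end{example}

In a $P_0$ game the sensitivity may blow up as $c\to0$, but only polynomially.

\begin{lemma}\label{lem:p0}
In a $P_0$ game, $(1+L/c)^{n-1}$ is a sensitivity bound at strength $c$.
\end{lemma}

Call a game \emph{regular} if there are $C,\varepsilon_0>0$ such that $\norm{x-y}\leq C\norm{w-w'}$ whenever $w\in A(x)$ and $w'\in A(y)$ have norm at most $\varepsilon_0$. This says that the equilibrium is unique and is Lipschitz under small linear perturbations of the losses. Jordan's game on $[-1,1]^3$ is regular when $u$ is an interior point (Appendix~\ref{app:p0}).

\subsection{Main result}

By Lemma~\ref{lem:key}, it is enough for the slope to vanish faster than the sensitivity grows. One curve achieves this for all $n$ and $L$.

\begin{theorem}\label{thm:p0}
Consider a $P_0$ game with Lipschitz gradients on a compact domain of diameter $D>0$, and any $x^*\in\X$.
\begin{enumerate}
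\item[(a)] Use
\[
b(r)=\frac1{\log(40+\log r)},\qquad\rho_t=\frac1{\sqrt{b(t)}}.
\]
Then $\res(x_t)=O(\sqrt{b(t)})$, and the distance from $x_t$ to the set of Nash equilibria tends to zero. The same rule has regret $o(T)$ against every sequence of convex losses with bounded gradients.
\item[(b)] If the game is regular, there is $\alpha_0>0$ with the following property. For $b(r)=r^{-\alpha}$ with $0<\alpha\leq\alpha_0$, and any schedule with $\rho_1\geq L/\alpha$, we have $\res(x_t)\leq2D\rho_tt^{-\alpha}$ for all $t\geq1$.
\end{enumerate}
\end{theorem}

The rate in (a) is extremely slow. Its content is that one fixed rule converges globally on the whole class. No rate on this class can be independent of $n$ (Remark~\ref{rem:chain}).

\paragraph{Necessity} A \emph{regularized subgame} is obtained by restricting each player to a nonempty compact convex subset of $\X^i$ and adding $\frac{c_i}2|x^i-z^i|^2$ to its loss, for some $c_i>0$ and $z^i$.

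\begin{corollary}\label{cor:iff}
For a game with Lipschitz gradients on a compact domain, the following are equivalent.
\begin{enumerate}
\item[(i)] The game is $P_0$.
\item[(ii)] Every regularized subgame has a unique Nash equilibrium.
\item[(iii)] In every regularized subgame, the rule of Theorem~\ref{thm:p0}(a) converges to a limit that does not depend on $x^*$.
\end{enumerate}
\end{corollary}

Equivalences between conditions like (i) and (ii) are classical \cite{fp}. The new part is (iii): uniqueness of regularized equilibria already implies that learning finds them.

\section{Conclusion}

We replaced exponential discounting by a heavy-tailed regularizer, and showed that it turns a static property of equilibria into last-iterate convergence. This takes gradient-based no-regret learning from monotone games to all $P_0$ games. Under uniform stability, the rate is polynomial, dimension-free, and has an exponent of optimal order.

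Several questions remain. The best exponent for $K$-stable fields lies between $1/(40K)$ and $\frac2\pi\arcsin\frac1K$, and our lower bound does not apply to the smaller class $P_*(\kappa)$. We do not know whether $O(\sqrt T)$ regret is compatible with our convergence guarantees. Finally, the algorithm stores its whole history and uses exact gradients, so compressed memories and noisy feedback both need a separate analysis.

\begin{thebibliography}{99}\small
\bibitem{akw} A. Alacaoglu, D. Kim, S. Wright. Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity. ICML, 2024.
\bibitem{azizian} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel. Accelerating smooth games by manipulating spectral shapes. AISTATS, 2020.
\bibitem{forget} Y. Cai, G. Farina, J. Grand-Cl\'ement, C. Kroer, C.-W. Lee, H. Luo, W. Zheng. Fast last-iterate convergence of learning in games requires forgetful algorithms. arXiv:2406.10631, 2024.
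\bibitem{coz} Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.
\bibitem{cz} Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. ICML, 2023.
\bibitem{cn} P. Cl\'ement, J. Nohel. Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels. SIAM J. Math. Anal., 1981.
\bibitem{ddj} J. Diakonikolas, C. Daskalakis, M. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.
\bibitem{fk} F. Facchinei, C. Kanzow. Beyond monotonicity in regularization methods for nonlinear complementarity problems. SIAM J. Control Optim., 1999.
\bibitem{fp} F. Facchinei, J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{gl} F. Germano, G. Lugosi. Global Nash convergence of Foster and Young's regret testing. Games Econ. Behav., 2007.
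\bibitem{hmc} S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. Amer. Econ. Rev., 2003.
\bibitem{jordan} J. Jordan. Three problems in learning mixed-strategy Nash equilibria. Games Econ. Behav., 1993.
\bibitem{kmny} M. Kojima, N. Megiddo, T. Noma, A. Yoshise. \emph{A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems}. Springer, 1991.
\bibitem{lc} D. Leslie, E. Collins. Convergent multiple-timescales reinforcement learning algorithms in normal form games. Ann. Appl. Probab., 2003.
\bibitem{lymz} Y. Liu, Z. Yan, W. Mei, W. Zhao. Forgetting-factor regret for online zero-sum games. arXiv:2607.07078, 2026.
\bibitem{matignon} D. Matignon. Stability results for fractional differential equations with applications to control processing. Computational Engineering in Systems Applications, 1996.
\bibitem{mcfadden} D. McFadden. On Hicksian stability. In \emph{Value, Capital and Growth}, 1968.
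\bibitem{mr} J. Mor\'e, W. Rheinboldt. On $P$- and $S$-functions and related classes of $n$-dimensional nonlinear mappings. Linear Algebra Appl., 1973.
\bibitem{nem} A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.
\bibitem{pethick} T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, V. Cevher. Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems. ICLR, 2022.
\bibitem{samuelson} P. Samuelson. The relation between Hicksian stability and true dynamic stability. Econometrica, 1944.
\bibitem{sa} J. Shamma, G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. IEEE Trans. Automat. Control, 2005.
\bibitem{soule} C. Soul\'e. Graphic requirements for multistationarity. ComPlexUs, 2003.
\bibitem{szego} G. Szeg\H{o}. \"Uber einen Satz von A. Markoff. Math. Z., 1925.
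\bibitem{ts} S. Toonsi, J. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium -- except when they do. NeurIPS, 2023.
\bibitem{yyz} W. Yang, S. Yang, L. Zhang. Discounted online convex optimization: uniform regret across a continuous interval. arXiv:2505.19491, 2025.
\bibitem{zby} Z. Zhang, D. Bombara, H. Yang. Discounted adaptive online learning: towards better regularization. arXiv:2402.02720, 2024.
\end{thebibliography}

\newpage
\section*{Appendix}
\appendix

\paragraph{Organization} Appendix~\ref{app:main} proves the results of Section~\ref{sec:main}, and Appendix~\ref{app:p0} proves those of Section~\ref{sec:p0}. For $w\in A(x)$ and $w'\in A(y)$, we write $\Delta x=x-y$ and $\Delta w=w-w'$. The normal cone of $\X$ is the product of those of the $\X^i$, and each of these is a monotone operator. Hence
\begin{equation}\label{eq:normal}
\inner{\Delta x^i}{\Delta w^i}\geq p_i\qquad\text{for every }i.
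\end{equation}

\section{Detail of Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminary proofs}

We begin with the properties of forgetting curves that we use.

\begin{lemma}\label{lem:curve}
The weights $a_k$ are positive and nonincreasing, the slope is at most $1/4$, and $h(r)\sqrt r\geq h(1)$. For every integer $r\geq1$,
\[
\sum_{k\geq r}a_k=b(r),\qquad\sum_{k<r}a_k\sqrt k\leq4h(r)\sqrt r,\qquad\sum_{k\geq1}(a_k-a_{k+r})\sqrt k\leq7h(r)\sqrt r.
\]
\end{lemma}

\begin{proof}
We have $a_k=\int_k^{k+1}h(u)u^{-1}du$, with a positive decreasing integrand. The first sum telescopes. Since $u^{1/4}h(u)$ is nondecreasing, $h(r)\sqrt r\geq h(1)$, and
\[
b(r)\geq h(r)r^{1/4}\int_r^\infty u^{-5/4}du=4h(r),\qquad
\sum_{k<r}a_k\sqrt k\leq\int_1^r\frac{h(u)}{\sqrt u}\,du\leq h(r)r^{1/4}\int_0^ru^{-3/4}du=4h(r)\sqrt r.
\]
After reindexing, every partial sum of the last series in the lemma is at most $\sum_{k\geq1}a_k\big(\sqrt k-\sqrt{(k-r)_+}\big)$. The terms with $k<r$ contribute at most $4h(r)\sqrt r$. For $k\geq r$, we have $a_k\leq h(r)/k$ and $\sqrt k-\sqrt{k-r}\leq r/\sqrt k$. These terms contribute at most $h(r)r\sum_{k\geq r}k^{-3/2}\leq3h(r)\sqrt r$.
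\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Put $\tau=1/c$ and $\Delta z=\Delta x+\tau\Delta w$.

(a) Let $q_i=\inner{\Delta x^i}{\Delta w^i}$. By Eq.(\ref{eq:normal}), $\sum_iq_i+4\kappa\sum_i(q_i)_+\geq0$. With $\gamma=2\kappa/(1+2\kappa)$, this gives
\[
\inner{\Delta x}{\Delta w}\geq-\gamma\sum_i|q_i|\geq-\gamma|\Delta x||\Delta w|.
\]
Therefore $|\Delta z|^2\geq|\Delta x|^2-2\gamma\tau|\Delta x||\Delta w|+\tau^2|\Delta w|^2\geq(1-\gamma^2)|\Delta x|^2\geq|\Delta x|^2/(1+2\kappa)$.

(b) Let $\tau_0=(\sigma+1/L)/2$. If $\tau\leq\tau_0$, then Eq.(\ref{eq:normal}) gives $\inner{\Delta z}{\Delta x}\geq(1-\tau L)|\Delta x|^2\geq\frac{1-\sigma L}2|\Delta x|^2$. If $\tau\geq\tau_0$, then $\inner{\Delta z}{\Delta w}\geq(\tau-\sigma)|\Delta w|^2$, so
\[
|\Delta x|\leq|\Delta z|+\tau|\Delta w|\leq\Big(1+\frac{\tau_0}{\tau_0-\sigma}\Big)|\Delta z|=\frac{2|\Delta z|}{1-\sigma L}.\qedhere
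\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
(a) The iterates stay in the plane orthogonal to $(1,1,1)$. Identify it with $\C$ so that $P$ is multiplication by $\zeta=e^{2\pi\mathrm i/3}$. With $\mu=(1-\lambda)/\eta$ and $m=\lambda-\eta\zeta$, solving the recursion gives
\[
\res(x_t)^2=|x_t-u|^2=\frac{|\mu+\zeta m^t|^2}{\mu^2-\mu+1}.
\]
If $|m|>1$, this diverges. If $|m|=1$, then $m$ is not real, so the time average tends to $(\mu^2+1)/(\mu^2-\mu+1)\geq1$. If $|m|<1$, then $\mathrm{Re}\,m=\lambda+\eta/2<1$, so $\mu>1/2$. The limit is then $\mu^2/(\mu^2-\mu+1)>1/3$.

(b) Let $\Theta(z)=\sum_k\theta_kz^k$, and suppose that $x_t\to u$. For each cube root of unity $\zeta$, the coordinate $u_\zeta$ of $u$ along the corresponding eigenvector of $P$ is nonzero. Let $E(z)$ be the generating function of the same coordinate of $x_t-u$. It is holomorphic in the open unit disc, where
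\begin{equation}\label{eq:gf}
(1-z)E(z)\,\big(1+\varepsilon\zeta\Theta(z)\big)=-u_\zeta.
\end{equation}
By Abel's theorem, $(1-z)E(z)\to0$ as $z\uparrow1$, so $\Theta$ has a pole at $1$. Near $1$, write $\Theta=C\chi^{-m}$ with $C\neq0$, an integer $m\geq1$, and a holomorphic $\chi(z)=(1-z)(1+O(1-z))$. Choose $\zeta$ so that $-1/(\zeta C)$ has argument $\varphi\in[-\pi/3,\pi/3]$. For small $\varepsilon$, the equation $\chi(z)=(\varepsilon|C|)^{1/m}e^{-\mathrm i\varphi/m}$ has a solution
\[
z=1-(\varepsilon|C|)^{1/m}e^{-\mathrm i\varphi/m}(1+o(1)),
\]
which lies in the open disc. There $1+\varepsilon\zeta\Theta(z)=0$, contradicting Eq.(\ref{eq:gf}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Let $d_t=\frac12|x_t-u|^2$ and $E_t=\sum_ka_k(d_{t+1-k}-d_{t+1})$. Optimality of $x_{t+1}$ gives
\[
\inner{g_t}{x_{t+1}-u}\leq\rho_{t+1}\sum_ka_k\inner{x_{t+1-k}-x_{t+1}}{x_{t+1}-u}\leq\rho_{t+1}E_t-\frac{a_1\rho_{t+1}}2|x_{t+1}-x_t|^2.
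\]
By convexity and Young's inequality,
\[
l_t(x_t)-l_t(u)\leq\frac{|g_t|^2}{2a_1\rho_{t+1}}+\rho_{t+1}E_t.
\]
For each $0\leq p<T$, telescoping gives
\[
\sum_{t=p}^{T-1}E_t\leq\frac{D^2}2\sum_ka_k\min(k,T-p)=\frac{D^2}2\sum_{t=p}^{T-1}b(T-t).
\]
The sequence $\pi_t\rho_{t+1}$ is nonnegative and nondecreasing, so it is a nonnegative combination of indicators of such suffixes. This proves the first claim.

Since the slope is at most $1/4$, we have $b(t)\leq b(T)(T/t)^{1/4}$ for $t\leq T$. Thus $\sum_{t=1}^Tb(t)\leq\frac43Tb(T)$ and $\sum_{t=1}^T\sqrt{b(t)}\leq\frac87T\sqrt{b(T)}$, which proves the second.
\end{proof}

\subsection{Analysis of the algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $M=M_t$ and $\xi_s=w_s+\rho_sv_s$. Let $1\leq s\leq t$. Smoothness and Lemma~\ref{lem:curve} give, for every $r\geq1$,
\begin{equation}\label{eq:xi}
\norm{\xi_s}\leq L\norm{x_s-x_{s-1}}\leq\frac{\rho_th(1)M}{\sqrt s}\leq\rho_th(r)\sqrt{r/s}\,M.
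\end{equation}
Splitting the sum that defines $v_s$ at $k=s$ gives
\begin{equation}\label{eq:v}
\norm{v_s}\leq(4h(s)+b(s))M\leq2b(s)M.
\end{equation}
Taking $r=s=t$ in these two bounds proves Eq.(\ref{eq:key1}).

Since $x_{t-k}=x^*$ for $k\geq t$,
\[
\rho_tb(t)(x_t-x^*)+w_t=\xi_t-\rho_t\sum_{k<t}a_k(x_t-x_{t-k}).
\]
The right side has norm at most $5\rho_th(t)M$, which proves Eq.(\ref{eq:key3}).

Now let $s=t-r$, so that $s\geq t/2\geq r$. For $k\geq r$, write $x_t-x_{t-k}=(x_t-x_s)+(x_s-x_{s-(k-r)})$. This gives the identity
\[
Q:=v_t-v_s-b(r)(x_t-x_s)=\sum_{k<r}a_k(x_t-x_{t-k})-\sum_{k\geq1}(a_k-a_{k+r})(x_s-x_{s-k}).
\]
By the definition of $\xi$,
\[
\rho_tb(r)(x_t-x_s)+w_t-w_s=-\rho_tQ-(\rho_t-\rho_s)v_s+\xi_t-\xi_s.
\]
We bound the terms on the right by multiples of $Z=\rho_th(r)\sqrt{r/t}\,M$.
\begin{itemize}
\item By Lemma~\ref{lem:curve}, $\rho_t\norm Q\leq\rho_th(r)M\big(4\sqrt{r/t}+7\sqrt{r/s}\big)\leq(4+7\sqrt2)Z$.
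\item Since $\rho_sb(s)\geq\rho_tb(t)$ and $s\geq r$,
\[
0\leq(\rho_t-\rho_s)b(s)\leq\rho_t(b(s)-b(t))\leq\rho_th(r)\,r/s\leq\rho_th(r)\sqrt{r/s}.
\]
By Eq.(\ref{eq:v}), $(\rho_t-\rho_s)\norm{v_s}\leq2\sqrt2Z$.
\item By Eq.(\ref{eq:xi}), $\norm{\xi_t}+\norm{\xi_s}\leq(1+\sqrt2)Z$.
\end{itemize}
The total is $(5+10\sqrt2)Z\leq20Z$. Dividing by $\rho_tb(r)$ proves Eq.(\ref{eq:key2}).
\end{proof}

\begin{remark}\label{rem:history}
The proofs of Eq.(\ref{eq:key1}) and Eq.(\ref{eq:key2}) use only that $M_t$ is finite and that $\norm{w_s+\rho_sv_s}\leq L\norm{x_s-x_{s-1}}$ for $1\leq s\leq t$. They remain valid for an arbitrary bounded history $(x_s)_{s\leq0}$.
\end{remark}

Below, a pair $(s,k)$ in Eq.(\ref{eq:M}) is \emph{near} if $k\leq s/2$ and \emph{far} otherwise. Its \emph{ratio} is the fraction in Eq.(\ref{eq:M}). The ratio of a far pair is at most $\sqrt2\norm{x_s-x_{s-k}}$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
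Here $h(1)=\alpha$, so Lemma~\ref{lem:key} applies in every round. Fix $t$ and write $M=M_t$. For $1\leq s\leq t$, apply Eq.(\ref{eq:stable}) to $(x_s,w_s)$ and $(x^\circ,0)$, with $c=\rho_sb(s)$. By Eq.(\ref{eq:key3}),
\begin{equation}\label{eq:dist}
\norm{x_s-x^\circ}\leq K(R+5\alpha M)\leq KR+M/8.
\end{equation}
The final bound also holds for $s\leq0$. Hence every far pair has ratio at most $2\sqrt2(KR+M/8)$.

For a near pair $(s,k)$, apply Eq.(\ref{eq:stable}) to $(x_s,w_s)$ and $(x_{s-k},w_{s-k})$, with $c=\rho_sb(k)$. By Eq.(\ref{eq:key2}), its ratio is at most $20K\alpha M\leq M/2$. Therefore
\[
M\leq\max\big\{M/2,\ 2\sqrt2KR+\sqrt2M/4\big\}.
\]
Since $M$ is finite, $M\leq4.4KR$. The first claim now follows from Eq.(\ref{eq:dist}). The second follows from Eq.(\ref{eq:key1}) and $1+5\alpha\leq9/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
With a constant schedule, the update is invariant under time shifts. Relabel round $t-H$ as round $0$, and define $M=M_H$ with the new labels. For $1\leq s\leq H$, let
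\[
w_s=-\rho v_s+F_{s-1}(x_s)-F_{s-1}(x_{s-1})\in F_{s-1}(x_s)+N(x_s).
\]
Remark~\ref{rem:history} applies. Far pairs have ratio at most $\sqrt2D$. For a near pair $(s,k)$, the vector $w_{s-k}$ is within $\delta k$ of the set $F_{s-1}(x_{s-k})+N(x_{s-k})$. Stability of $F_{s-1}$ and Eq.(\ref{eq:key2}) give
\[
\norm{x_s-x_{s-k}}\leq\frac M2\sqrt{k/s}+\frac{K\delta k^{1+\alpha}}\rho\leq\Big(\frac M2+\frac{K\delta H^{1+\alpha}}\rho\Big)\sqrt{k/s}.
\]
Thus $M\leq\max\{\sqrt2D,\,2K\delta H^{1+\alpha}/\rho\}$. The final residual is at most $\norm{w_H}+\delta\leq\frac98\rho H^{-\alpha}M+\delta$, which gives the claim.
\end{proof}

\subsection{Lower bound}

The proof follows the polynomial method of \cite{nem}, applied to games in \cite{azizian}. Its first step is a Markov inequality at a corner, in the style of \cite{szego}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For complex $|\omega|\geq1$, define $\psi(\omega)=-\frac12\omega(1-1/\omega)^\beta$, using the principal branch. Let $\Sigma$ be the image of the unit circle. It lies in the closed unit disc. For $0<\varph<2\pi$, the number $-\psi(e^{\mathrm i\varphi})$ has argument
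\[
\varphi+\beta(\pi-\varphi)/2\in[\beta\pi/2,\ 2\pi-\beta\pi/2].
\]
So $|1+\nu/c|\geq\sin(\beta\pi/2)=1/K$ for all $\nu\in\Sigma$ and $c>0$. Since $\Sigma$ is closed under conjugation, it can contain the spectrum of a real matrix. Any real normal matrix with spectrum in $\Sigma$ defines a $1$-Lipschitz, $K$-stable field.

\emph{Step 1: polynomials.} Put $m=2T+3$. Let $\mathcal Q$ be the set of real polynomials $q$ of degree at most $m$ with $q(0)=0$ and $q'(0)=1$. Fix $q\in\mathcal Q$ and let $S=\max_\Sigma|q|$. The maximum principle for $\omega^{-m}q(\psi(\omega))$ on the exterior of the disc gives $|q(\psi(\omega))|\leq|\omega|^mS$. We claim that $|q(\nu)|\leq eS$ whenever $|\nu|\leq\frac12m^{-\beta}$.
\begin{itemize}
\item If $\nu=\psi(\omega)$, then $|\nu|\geq\frac12|\omega-1|^\beta$. So $|\omega|\leq1+1/m$, and the claim follows.
\item Otherwise $\nu$ lies in the complement $\Omega$ of the range of $\psi$. The range is closed and contains all sufficiently large numbers, so $\Omega$ is open and bounded. Since $\psi(\{|\omega|>1\})$ is open, $\partial\Omega\subset\Sigma$. Hence $|q(\nu)|\leq S$.
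\end{itemize}
Cauchy's estimate for $q'(0)$ now gives $S\geq\varepsilon:=1/(2em^\beta)$. As $m\leq5T$, we have $\varepsilon\geq T^{-\beta}/28$.

\emph{Step 2: one hard matrix.} The quantity $\int|q|^2d\mu$ is convex and continuous in $q\in\mathcal Q$. It is linear and continuous in $\mu$ on the weakly compact set of probability measures on $\Sigma$. By the minimax theorem, one measure $\mu$ satisfies $\int|q|^2d\mu\geq\varepsilon^2$ for all $q\in\mathcal Q$. Only finitely many moments are involved, so by Carath\'eodory's theorem we may take $\mu$ finitely supported. Discard any atom at zero, which contributes nothing.

Let $\nu_j$ and $\mu_j$ be the remaining atoms and their masses. Let $B$ be the direct sum of the multiplications by $\nu_j$ on $\C\cong\R^2$, and let $x^\circ=(\sqrt{\mu_j})_j$. Then $B$ is real, normal and invertible, $|x^\circ|\leq1$, and
\begin{equation}\label{eq:poly}
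|q(B)x^\circ|\geq\varepsilon\qquad\text{for all }q\in\mathcal Q.
\end{equation}

\emph{Step 3: arbitrary queries.} Put $f=Bx^\circ$ and $V_j=\mathrm{span}\{f,Bf,\ldots,B^{j-1}f\}$, with $V_0=\{0\}$. These spaces increase strictly up to $j=2T+2$. Otherwise, a nonzero polynomial $p$ of degree at most $2T+1$ would satisfy $p(B)f=0$. Since $B$ is invertible, we could take $p(0)=1$, and $q(\nu)=\nu p(\nu)$ would contradict Eq.(\ref{eq:poly}).

For orthogonal $U$, let $F_U(x)=UBU^\top(x-Ux^\circ)$. Treat the method's output as query $T+1$. Starting from $U_0=I$, we construct $U_t$ such that the first $t$ queries on $F_{U_t}$ lie in $U_tV_{2t}$. Given $U_{t-1}$, let $y_t$ be query $t$ on $F_{U_{t-1}}$. Since $V_{2t}\neq V_{2t-1}$, there is an orthogonal $U_t$ that agrees with $U_{t-1}$ on $V_{2t-1}$ and has $y_t\in U_tV_{2t}$.

Each earlier query is $U_{t-1}z$ with $z\in V_{2t-2}$. Its answer is $U_{t-1}(Bz-f)$, and $Bz-f\in V_{2t-1}$. So the earlier answers are unchanged on $F_{U_t}$, and $y_t$ is still query $t$.

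For $U=U_{T+1}$, the output is therefore $y=Up(B)f$ with $\deg p\leq2T+1$. Then $F_U(y)=-Uq(B)x^\circ$, where $q(\nu)=\nu(1-\nu p(\nu))$ belongs to $\mathcal Q$. Eq.(\ref{eq:poly}) gives $|F_U(y)|\geq\varepsilon$.

\emph{Step 4: a two-player game.} Given such a field $F$, consider the losses $l^1(x,y)=\inner{x}{F(y)}$ and $l^2(x,y)=\frac12|y-x|^2$. Their gradient field $(F(y),y-x)$ is $2$-Lipschitz in $\norm{\cdot}_\infty$, and it vanishes when both players choose the zero of $F$. Evaluating it takes one evaluation of $F$, and its residual is at least $|F(y)|$.

It remains to check stability. Let $p=\Delta x+\Delta F/c$, $q=\Delta y+(\Delta y-\Delta x)/c$ and $\delta=\max(|p|,|q|)$. Then
\[
\Delta y+\frac{\Delta F}{c(1+c)}=\frac{p+cq}{1+c},
\]
so $|\Delta y|\leq K\delta$. If $c\geq1$, then $|\Delta x|=|p-\Delta F/c|\leq(K+1)\delta$. If $c\leq1$, then $|\Delta x|=|(1+c)\Delta y-cq|\leq(2K+1)\delta$.
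\end{proof}

\section{Detail of Section~\ref{sec:p0}}\label{app:p0}

\subsection{Examples and sensitivity}

\begin{proof}[Verification of Example~\ref{ex:network}]
This is the usual argument that multiple equilibria require a positive feedback cycle; see \cite{soule}. Suppose the $P_0$ condition fails at $x\neq y$, and take any player $i$ with $\Delta x^i\neq0$. Move from $y$ to $x$ one coordinate at a time. Some coordinate $j$ changes $F^i$ in the direction opposite to $\Delta x^i$. Then $\Delta x^j\neq0$, and $j\neq i$ by convexity. The signs of $\Delta x^i$ and $\Delta x^j$ differ exactly when the edge from $j$ to $i$ is mismatching.

Repeating the argument from $j$ eventually produces a simple directed cycle. The sign changes an even number of times around it, contrary to the assumption.
\end{proof}

To see that Jordan's game on $[-1,1]^3$ is regular, take $0<\varepsilon_0<1-\norm u_\infty$ and $w\in A(x)$ with $\norm w_\infty\leq\varepsilon_0$. If $x^{i+1}=\pm1$, then $\pm F^i(x)>\varepsilon_0$, which forces $x^i=\mp1$. This is impossible around a cycle of length three. So $x$ is interior, $w=P(x-u)$, and we may take $C=1$.

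\begin{proof}[Proof of Lemma~\ref{lem:p0}]
Let $\delta=\norm{\Delta x+\Delta w/c}_\infty$ and $d_i=|\Delta x^i|$. Relabel the players so that $d_1\leq\cdots\leq d_n$, and put $d_0=0$. By Eq.(\ref{eq:normal}), $p_i\leq cd_i(\delta-d_i)$ for every $i$.

Fix $j$ with $d_j>0$. Let $y'\in\X$ agree with $x$ on the players before $j$, and with $y$ on the rest. The $P_0$ condition for $x$ and $y'$ gives a player $i\geq j$ with $\inner{\Delta x^i}{F^i(x)-F^i(y')}\geq0$. Since $\norm{y'-y}_\infty\leq d_{j-1}$, it follows that $p_i\geq-Ld_id_{j-1}$. Combining the two bounds on $p_i$,
\[
d_j\leq d_i\leq\delta+(L/c)\,d_{j-1}.
\]
The resulting bound on $d_j$ is trivial when $d_j=0$. By induction, $d_n\leq(1+L/c)^{n-1}\delta$.
\end{proof}

\subsection{Omitted proofs}

\begin{proof}[Proof of Theorem~\ref{thm:p0}(a)]
Write $\ell=40+\log r$. Then $h(r)=1/(\ell\log^2\ell)$ and $\alpha(r)=1/(\ell\log\ell)$. The derivative of $\log h$ with respect to $\log r$ is $-(1+2/\log\ell)/\ell\in[-1/4,0]$, so $b$ is a forgetting curve.

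Since $\rho_t\to\infty$, there is $t_0$ such that $\rho_t\geq\max\{4nL,\,L/h(1)\}$ for all $t\geq t_0$. For such $t$, Lemma~\ref{lem:p0} bounds the sensitivity at strength $c=\rho_tb(r)$ by
\[
\Big(1+\frac{L\log\ell}{\rho_t}\Big)^{n-1}\leq\ell^{nL/\rho_t}\leq\ell^{1/4}.
\]
For $\ell\geq40$, we have $20\alpha(r)\ell^{1/4}=20/(\ell^{3/4}\log\ell)\leq1/2$. By Eq.(\ref{eq:key2}), every near pair $(s,k)$ with $t_0\leq s\leq t$ has ratio at most $M_t/2$. Thus
\[
M_t\leq\max\{M_{t_0},\ M_t/2,\ \sqrt2D\},
\]
and $M_t$ is bounded. Eq.(\ref{eq:key1}) gives $\norm{w_t}=O(\rho_tb(t))=O(\sqrt{b(t)})$.

For every $u\in\X$, we have $\inner{F(x_t)-w_t}{u-x_t}\geq0$. Passing to the limit, every accumulation point of $(x_t)$ is a Nash equilibrium. Compactness gives convergence to the set of equilibria. The regret bound is Proposition~\ref{prop:regret}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p0}(b)]
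Set
\[
c_0=\min\Big\{\frac1{2C},\frac{\varepsilon_0}{4D}\Big\},\qquad K=\Big(1+\frac L{c_0}\Big)^{n-1},\qquad\alpha_0=\min\Big\{\frac1{40K},\frac L{c_0}\Big\}.
\]
If $c\geq c_0$, then Eq.(\ref{eq:stable}) holds with this $K$, by Lemma~\ref{lem:p0}. If $c<c_0$, it still holds whenever $\norm w,\norm{w'}\leq4Dc$. Indeed, regularity then gives $\norm{\Delta w}/c\geq2\norm{\Delta x}$.

We prove $M_t\leq\sqrt2D$ by induction. Clearly $M_1\leq D$. Let $t\geq2$. Since $\rho_tb(1)\geq L/\alpha\geq c_0$, Eq.(\ref{eq:key2}) with $r=1$ gives $\norm{x_t-x_{t-1}}\leq M_t/(2\sqrt t)$. By the triangle inequality, for every $k\geq1$,
\[
\norm{x_t-x_{t-k}}\leq\frac{M_t}{2\sqrt t}+M_{t-1}\sqrt{\min\Big(\frac{k-1}{t-1},1\Big)}\leq\Big(\frac{M_t}2+M_{t-1}\Big)\sqrt{\min(k/t,1)}.
\]
Hence $M_t\leq2M_{t-1}\leq2\sqrt2D$.

Now take $r\leq t/2$ and $c=\rho_tb(r)$. For $s\in\{t-r,t\}$, Eq.(\ref{eq:key1}) gives $\norm{w_s}\leq\frac98\cdot2\sqrt2D\rho_sb(s)\leq4Dc$. So Eq.(\ref{eq:stable}) applies to these two rounds, and the pair $(t,r)$ has ratio at most $M_t/2$. Therefore $M_t\leq\max\{M_{t-1},M_t/2,\sqrt2D\}$, which completes the induction. Finally, Eq.(\ref{eq:key1}) gives $\res(x_t)\leq\frac98\sqrt2D\rho_tt^{-\alpha}\leq2D\rho_tt^{-\alpha}$.
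\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Assume (i). Every regularized subgame is $P_0$, with a strict inequality for the selected player. Two equilibria would give $p_i\leq0$ for all $i$, by Eq.(\ref{eq:normal}), so they coincide. An equilibrium exists by compactness and Brouwer's theorem. This proves (ii), and Theorem~\ref{thm:p0}(a) gives (iii).

If $x^*$ is an equilibrium, then $x_t=x^*$ for all $t$. Hence (iii) implies (ii).

Finally, suppose (i) fails at $x\neq y$. Restrict each player $i$ to the segment between $x^i$ and $y^i$. If $\Delta x^i\neq0$, choose $c_i=-p_i/|\Delta x^i|^2>0$ and $z^i=x^i+F^i(x)/c_i$. This player's regularized gradient is zero at $x$. At $y$, it equals $F^i(y)-F^i(x)-c_i\Delta x^i$, which is orthogonal to the segment. The other players have a single action. So both $x$ and $y$ are equilibria, and (ii) fails.
\end{proof}

\begin{remark}[Dependence on the number of players]\label{rem:chain}
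On $[-1,1]^n$, consider the two games with $F^1(x)=x^1\mp1$ and $F^i(x)=x^i-2x^{i-1}$ for $i\geq2$. Both are $3$-Lipschitz, and both are $P_0$ by Example~\ref{ex:network}. By induction on $i$, a residual of at most $1/2$ forces all $x^i\geq1/2$ in the first game and all $x^i\leq-1/2$ in the second. If the players use deterministic rules based on their own gradients, then $x^n_t$ is the same in both games for $t<n$. In each such round, the residual exceeds $1/2$ in at least one of the games.
\end{remark}

\end{document}
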